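\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short derivation of the optimal constants in the
modified fast inverse square root algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walczyk, Moroz and Cie\'sli\'nski inserted one free parameter into each
Newton-Raphson correction of the fast inverse square root algorithm. This
reduces the maximal relative error about two times after one correction and
about eight times after two. We give a short, self-contained proof that their
parameters are optimal and unique. The setting is theirs: the arithmetic is
exact, the zeroth approximation is piecewise linear with a real parameter
$t\in(2,4)$, and the second correction is optimized after the first has been
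fixed. The proof uses the inequality of arithmetic and geometric means, one
factorization of a cubic, and concavity.
\end{abstract}

\noindent{\bf Keywords}: inverse square root; magic constant; Newton-Raphson
method; minimax approximation

\section{Introduction}

Normalizing a vector requires an inverse square root, and on processors with
no instruction for this function a cheap approximation is valuable. The best
known one, for single-precision numbers, is the following code.
\begin{verbatim}
    1.  float InvSqrt(float x){
    2.     float h = 0.5f*x;
    3.     int i = *(int*)&x;
    4.     i = R - (i>>1);
    5.     float y = *(float*)&i;
    6.     y = y*(1.5f - h*y*y);
    7.     y = y*(1.5f - h*y*y);
    8.     return y;
    9.  }
\end{verbatim}
Lines 3--5 form a zeroth approximation from the bits of $x$ and a ``magic
constant'' $R$. Lines 6 and 7 are Newton-Raphson corrections.

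The best $R$ for this code was found by Lomont \cite{Lomont} and derived
analytically by Moroz et al.\ \cite{MWHHC}. Walczyk, Moroz and Cie\'sli\'nski
\cite{WMC} noticed that the corrections never overestimate $1/\sqrt x$. They
centred the error by means of an extra parameter and obtained two more accurate
codes, \textit{InvSqrt1} and \textit{InvSqrt2}. (For the square root, a related
improvement of Newton's iteration appears in \cite{Ninomiya}.) Their derivation
builds on \cite{MWHHC} and follows the local extrema of the composite error
functions. For \textit{InvSqrt2} it eliminates one parameter by Cardano's
formula and solves the resulting equation numerically.

Later work \cite{WMC21,Day} frees both coefficients of a correction, which
lowers the error further. The closest to our approach is that of Day
\cite[Sec.~4]{Day}, who treats all negative rational powers. He reduces the
problem to the range of $xy^2$ and shows, by Chebyshev's alternation theorem,
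that only the ratio of its endpoints matters. This step rescales the correcting
polynomial. The one-parameter families of \cite{WMC} are not closed under such
rescaling, and their optimal magic constants are different.

In this paper we prove the main result of \cite{WMC}, stated as
Theorem~\ref{main}, by one argument common to all its variants. We write down a
candidate whose error takes the values $-\eps,\eps,-\eps$ at three points, and
exclude every competitor in two short cases. Each optimal magic constant comes
from a single equation with an increasing left-hand side. Neither the
alternation theorem nor Cardano's formula is needed, and no result of earlier
papers is assumed.

Several ingredients are borrowed. We work with the range of $\sqrt x\,y$,
following \cite{Day}. The zeroth approximation and its extreme values are those
of \cite{MWHHC}. The cubic \eqref{Q} is known from the Newton-Schulz iteration,
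see \cite{CC} and \cite[Prop.~3.3]{GSR}. Our contribution is the use of this
cubic to parametrize the problem by $t$ alone, together with the comparison
argument of section~\ref{first}.

\section{Algorithm \textit{InvSqrt}. The zeroth approximation}

For $x=(1+m_x)2^{e_x}$ with $m_x\in[0,1)$, put $L(x)=e_x+m_x$. The bits of $x$
encode the integer $2^{23}(127+L(x))$, compare \cite{Blinn}. Let $\mu\in\{0,1\}$
be the last bit, and let $R=2^{23}(190+m_R)$ with $0\le m_R<\frac12$. Then
line 4 says that
\begin{equation}\label{tR}
 L(y_0)=\tfrac14t-1-\tfrac12L(x),\qquad t=2+4m_R+2^{-22}\mu .
\end{equation}
Multiplying $x$ by $4$ halves $y_0$ and all the later approximations, so it is
enough to take $x\in[1,4]$. On the intervals $[\frac14,\frac12]$,
$[\frac12,1]$, $[1,2]$, $[2,4]$ the function $L(z)$ equals $4z-3$, $2z-2$,
$z-1$, $z/2$, respectively. Hence
\begin{equation}\label{y0}
 y_0(x,t)=\begin{cases}
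 (6+t-2x)/8, & 1\le x\le2,\\
 (4+t-x)/8,  & 2\le x\le t,\\
 (8+t-x)/16, & t\le x\le4 .
 \end{cases}
\end{equation}
As in \cite{WMC}, we set $\mu=1$, which changes $y_0$ by at most $2^{-25}$, and
from now on regard $x\in[1,4]$ and $t\in(2,4)$ as real variables.

The relative error of an approximation $y$ is $u-1$, where $u=\sqrt x\,y$. The
function $u_0(x)=\sqrt x\,y_0(x,t)$ is continuous, so its range is a closed
interval $U_t$. We describe it by two strictly increasing functions,
\begin{equation}
 a(t)=\frac{\sqrt t}{2},\qquad b(t)=\sqrt{\frac{(4+t)^3}{432}} .
\end{equation}
Note that $0<a<1$ and $0<b<\sqrt3$, and that $b>1$ for $t\ge3.7$.

\begin{lemma}\label{range}
For every $t\in(2,4)$ the interval $U_t$ has left endpoint $a(t)$, contains
$b(t)$, and is longer than $1/20$. If $t\ge3.7$, then $U_t=[a(t),b(t)]$.
\end{lemma}

\begin{proof}
On each of the three pieces $u_0$ is concave, being a positive combination of
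$\sqrt x$ and $-x^{3/2}$. Its minimum is therefore one of
\[
 u_0(1)=u_0(4)=\frac{4+t}{8},\qquad u_0(2)=\frac{\sqrt2\,(2+t)}{8},\qquad
 u_0(t)=a .
\]
By the inequality of arithmetic and geometric means (AM-GM), the first two
numbers are at least $a$. Next, $(4+t)/3\in[2,t]$ and $u_0((4+t)/3)=b$. The
length of $U_t$ is at least
\[
 u_0(\tfrac32)-a=\frac{\sqrt6\,(3+t)}{16}-\frac{\sqrt t}{2}
 =\frac{\sqrt6}{16}\Bigl(\sqrt t-\frac4{\sqrt6}\Bigr)^2+\frac{\sqrt6}{48}
 >\frac1{20}.
\]
Finally, AM-GM gives $w(c-w)^2\le4c^3/27$ for $0\le w\le c$. So on the three
pieces $u_0^2$ is at most
\begin{equation}\label{three}
 \frac{(6+t)^3}{864},\qquad \frac{(4+t)^3}{432}=b^2,\qquad
 \frac{(8+t)^3}{1728},
\end{equation}
respectively. For $t\ge3.7$ the middle bound is the largest, because
$\bigl(\frac{6+t}{4+t}\bigr)^3\le\bigl(\frac{97}{77}\bigr)^3<2$ and the last
bound is less than $1$.
\end{proof}

\section{Modified Newton-Raphson formulas}

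The usual correction $y\mapsto\frac12y(3-xy^2)$ acts on $u$ as
$N(u)=\frac12u(3-u^2)$. The three modifications of \cite{WMC}, and their
actions $P_d$ on $u$, are
\begin{equation}\label{schemes}
\begin{array}{lll}
 j=0: & y\mapsto\frac12y(3-xy^2)+d/(2\sqrt x), & P_d(u)=N(u)+d/2,\\[1ex]
 j=1: & y\mapsto y(3-xy^2)/(2-d),              & P_d(u)=N(u)/(1-d/2),\\[1ex]
 j=2: & y\mapsto\frac12y(3+d-xy^2),            & P_d(u)=N(u)+du/2 .
\end{array}
\end{equation}
Scheme $0$ is an idealization, since it contains $1/\sqrt x$. Schemes $1$ and
$2$ give \textit{InvSqrt1} and \textit{InvSqrt2}. The first correction uses
$d=d_1$ and the second $d=d_2$.

For $j=1$ the value $d=2$ is excluded, and $d>2$ makes $P_d$ negative on
$(0,\sqrt3)$, which gives an error greater than $1$. So in this scheme we may
assume $d<2$. Then, in all three schemes,
\begin{equation}\label{mono}
 P_d(u)\ \text{is strictly increasing in $d$ for every}\ u\in(0,\sqrt3).
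\end{equation}

With $a=a(t)$ and $b=b(t)$, define
\begin{equation}\label{Q}
 s=\sqrt{\frac{a^2+ab+b^2}{3}},\qquad \ell=\frac{ab(a+b)}2,\qquad
 Q(u)=\frac{u(3s^2-u^2)}2 .
\end{equation}
On $(0,\infty)$ the cubic $Q$ is strictly concave, with maximum $Q(s)=s^3$, and
\begin{equation}\label{factor}
 Q(u)-\ell=\tfrac12(u-a)(b-u)(u+a+b).
\end{equation}
For $t\ge3.7$ we have $a<b$, hence $a<s<b$ and $\ell<s^3$.

\begin{lemma}\label{roots}
The equations
\begin{equation}\label{eqs}
 s(t)=1\qquad\text{and}\qquad s(t)^3+\ell(t)=2
\end{equation}
have unique solutions in $(2,4)$, denoted by $t^{(1)}$ and $t^{(2)}$,
respectively. Both lie in $(3.7,3.75)$, and at both of them
\begin{equation}\label{crude}
 s\ge1,\qquad s-a<\tfrac1{20},\qquad \tfrac78<\ell<1 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $s$ and $\ell$ are continuous and strictly increasing. Also
$ab\le s^2\le(a^2+b^2)/2$ and $\ell\ge(ab)^{3/2}$.

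At $t=3.7$ we have $a^2=0.925$ and $b^2=1.056\ldots$, so $\ell<s^3<1$ and
$a>0.96$. At $t=3.75$ we have $a^2=0.9375$ and $b^2=1.077\ldots$, so $ab>1$,
$\ell>1$ and $1<s<1.01$. This locates both solutions and gives $s-a<0.05$ and
$\ell>0.96^3>\frac78$ there. Since $\ell<s^3$, either equation implies
$\ell<1\le s$.
\end{proof}

Put $\delta=1-\ell(t^{(1)})$. By the \emph{error} of an approximation we mean
the maximum over $x\in[1,4]$ of the modulus of its relative error.

\begin{theorem}\label{main}
Let the zeroth approximation be \eqref{y0}, with $t\in(2,4)$, and let the
corrections be computed exactly. For each scheme \eqref{schemes} the following
holds.

{\rm(a)} Exactly one pair $(t,d_1)$ minimizes the error after the first
correction. This pair and the minimal error $\eps_1$ are
\[
\begin{array}{c|ccc}
 j & t & d_1 & \eps_1\\ \hline
 0 & t^{(1)} & \delta & \delta/2\\
 1 & t^{(1)} & \delta & \delta/(2-\delta)\\
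 2 & t^{(2)} & 3s(t^{(2)})^2-3 & s(t^{(2)})^3-1
\end{array}
\]

{\rm(b)} With this pair fixed, exactly one $d_2$ minimizes the error after the
second correction. For $j=0,1$ it is $d_2=\frac12\eps_1^2(3+\eps_1)$. For $j=2$
it is the unique positive solution of
\begin{equation}\label{d2}
 (1+d/3)^{3/2}+\tfrac12(1-\eps_1)d=1+\tfrac12\eps_1^2(3-\eps_1).
\end{equation}
The minimal error $\eps_2$ equals $d_2/2$, $d_2/(2-d_2)$ and
$(1+d_2/3)^{3/2}-1$ for $j=0,1,2$, respectively.

{\rm(c)} For the unmodified corrections $(d_1=d_2=0)$ the least errors after
one and two steps are $\delta$ and $\frac12\delta^2(3-\delta)$. Each is attained
only at $t=t^{(1)}$.
\end{theorem}

\section{Minimization of the first correction}\label{first}

Fix a scheme and take $t_*$, $d_1$ and $\eps=\eps_1$ from its row of the table.
A star denotes a value at $t_*$. The candidate $P=P_{d_1}$ equals
$Q_*+\delta/2$, $Q_*/(1-\delta/2)$ or $Q_*$, for $j=0,1,2$ respectively. It is
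strictly concave on $(0,\infty)$ with maximum at $s_*$, and \eqref{factor} and
\eqref{eqs} give
\begin{equation}\label{alt}
 P(a_*)=P(b_*)=1-\eps,\qquad P(s_*)=1+\eps .
\end{equation}
By Lemma~\ref{range}, $U_{t_*}=[a_*,b_*]$. Thus $P$ maps $U_{t_*}$ onto
$[1-\eps,1+\eps]$, and the error of the candidate is $\eps$.

Now let $(t,d)$ be any pair with $|P_d-1|\le\eps$ on $U_t$. We show that
$(t,d)=(t_*,d_1)$.

\medskip\noindent\emph{Case $d\le d_1$.}
By \eqref{mono}, $P\ge P_d\ge1-\eps$ at the points $a(t)$ and $b(t)$ of $U_t$.
By \eqref{alt} and strict concavity, both points lie in $[a_*,b_*]$. But
$a(t)\ge a_*$ means $t\ge t_*$, and $b(t)\le b_*$ means $t\le t_*$. Hence
$t=t_*$. Then $P_d(a_*)\ge1-\eps=P(a_*)$ forces $d=d_1$.

\medskip\noindent\emph{Case $d>d_1$.}
Now $P_d(s_*)>1+\eps$, so $s_*\notin U_t$. The interval $U_t$ starts at
$a=a(t)<1\le s_*$, so it lies entirely to the left of $s_*$. Put $h=s_*-a_*$.
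Since $h<\frac1{20}$, Lemma~\ref{range} gives $a+h\in U_t$. Therefore $a+h<s_*$,
that is, $a<a_*$.

The difference $P_d-P$ is nondecreasing on $(0,s_*]$. Indeed, it is a constant
for $j=0$, a positive multiple of $N$ for $j=1$ (where $s_*=1$), and a positive
multiple of $u$ for $j=2$. Using this and then the strict concavity of $P$, we
get
\[
 P_d(a+h)-P_d(a)\ \ge\ P(a+h)-P(a)\ >\ P(a_*+h)-P(a_*)\ =\ 2\eps .
\]
This is impossible, since both values of $P_d$ lie in $[1-\eps,1+\eps]$. Part
(a) is proved.

\medskip
The second case also covers small values of $t$. For $t\le3.5$ the bounds
\eqref{three} show that $u_0<1$ everywhere. These values are passed over in
\cite[Sec.~3]{WMC}, where the error of the zeroth approximation is taken to
have a zero for every $t$.

For part (c), take $t_*=t^{(1)}$, so that $N=Q_*$ maps $U_{t_*}$ onto
$[1-\delta,1]$. If $t\ne t_*$, then one of $a(t)$, $b(t)$ lies outside
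$[a_*,b_*]$, and at that point $0<N<1-\delta$. Since $N$ is strictly increasing
on $[0,1]$ and $N(1-\delta)=1-\frac12\delta^2(3-\delta)$, both assertions
follow.

\section{Minimization of the second correction}

After the first correction, $u$ ranges over exactly $J=[1-\eps,1+\eps]$, where
$0<\eps=\eps_1\le1-\ell_*<\frac18$. By \eqref{mono}, both $\min_JP_d$ and
$\max_JP_d$ are strictly increasing in $d$. If their sum is $2$ for some $d$,
then this $d$ is the unique minimizer, because any change of $d$ moves one of
them further from $1$. We find such a $d$ from the identity
\[
 N(1+e)=1-\tfrac12e^2(3+e).
\]

It shows that $N(J)=[1-\eta,1]$ with $\eta=\frac12\eps^2(3+\eps)$. For $j=0$
and $j=1$ the choice $d=\eta$ turns this range into an interval centred at $1$,
of radius $\eta/2$ and $\eta/(2-\eta)$, respectively.

Let $j=2$. The left-hand side of \eqref{d2} is increasing for $d>0$. The bounds
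$1+d/2<(1+d/3)^{3/2}<1+d$, valid for $0<d<1$, show that \eqref{d2} has a
solution $d$ with $\eps^2<d<2\eps^2$. For this $d$ the concave function $P_d$
has its maximum $(1+d/3)^{3/2}$ at the point $\sqrt{1+d/3}\in J$. Since
\[
 P_d(1+\eps)-P_d(1-\eps)=\eps(d-\eps^2)>0,
\]
its minimum on $J$ is
$P_d(1-\eps)=1-\frac12\eps^2(3-\eps)+\frac12(1-\eps)d$. Equation \eqref{d2}
says precisely that the maximum and the minimum add up to $2$. This proves
part (b) and completes the proof of Theorem~\ref{main}. \qed

\section{Algorithms \textit{InvSqrt1} and \textit{InvSqrt2}}

The numerical constants follow by evaluating the formulas of
Theorem~\ref{main}. The solutions of \eqref{eqs} are
\[
 t^{(1)}\simeq3.72980034,\qquad t^{(2)}\simeq3.73157124 .
\]
As the left-hand sides are increasing, digits can be checked by a change of
sign. For example, $3s^2-3$ is about $-3.9\cdot10^{-8}$ at $3.7298003$ and
$6.0\cdot10^{-8}$ at $3.7298004$. Similarly, $s^3+\ell-2$ is about
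$-4.0\cdot10^{-8}$ at $3.7315712$ and $5.9\cdot10^{-8}$ at $3.7315713$. The
remaining values are
\[
\begin{array}{l|cccc}
 & 10^3d_1 & 10^4\eps_1 & 10^6d_2 & 10^7\eps_2\\ \hline
 \text{unmodified} & 0 & 17.5118 & 0 & 45.9728\\
 j=0 & 1.75118 & 8.75592 & 1.15033 & 5.75164\\
 j=1 & 1.75118 & 8.76359 & 1.15234 & 5.76173\\
 j=2 & 1.75791 & 8.79084 & 1.15935 & 5.79676
\end{array}
\]
For $j=0,1,2$ the error is thus reduced by the factors $2.00$, $2.00$, $1.99$
after one correction, and $7.99$, $7.98$, $7.93$ after two.

Solving \eqref{tR} for $R$, with $\mu=1$, and rounding to the nearest integer,
we recover the two algorithms of \cite{WMC}:
\[
\begin{array}{lll}
 & \textit{InvSqrt1} & \textit{InvSqrt2}\\[0.5ex]
 R   & \mathtt{0x5F375A86} & \mathtt{0x5F376908}\\
 y_1 & 0.50043818\,y_0(3-xy_0^2) & y_0(1.50087896-\frac12xy_0^2)\\[0.5ex]
 y_2 & 0.50000029\,y_1(3-xy_1^2) & y_1(1.50000058-\frac12xy_1^2)
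\end{array}
\]

\section{A correction with two free coefficients}

For comparison with \cite{WMC21,Day}, we note that the same tools give the
known optimum for one correction $y\mapsto y(\alpha-\beta xy^2)$ with arbitrary
real $\alpha,\beta$. Let $\rho=\sqrt{9/8}$. By AM-GM, $u_0(\frac32)\ge\rho a$, so
$U_t\supset[a,\rho a]$ for all $t\in(2,4)$. By \eqref{three}, the two intervals
coincide for $t=3$.

Substituting $u=av$, we have to approximate $1$ on $[1,\rho]$ by an odd
polynomial $q(v)$ of degree at most three. Form $s,\ell,Q$ from the pair
$(1,\rho)$ in place of $(a,b)$. Then $p=2Q/(s^3+\ell)$ has error
$(s^3-\ell)/(s^3+\ell)\simeq6.5007\cdot10^{-4}$. If $q$ had a smaller error,
then $(q-p)/v$ would be positive at $1$, negative at $s$ and positive at
$\rho$. This cannot happen for an affine function of $v^2$. So this error is the
least possible, and it is attained for $t=3$.

\section{Conclusions}

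The optimal first correction of \textit{InvSqrt1} is determined by the equation
$s=1$, and that of \textit{InvSqrt2} by $s^3+\ell=2$. A single comparison
argument shows that both are unique minimizers over all $t\in(2,4)$ and all
admissible $d_1$. The second correction then follows by centring an interval.

As in \cite{WMC}, the optimization is sequential and refers to exact
arithmetic. We have not treated the small further gain from optimizing $d_1$
and $d_2$ together, discussed for scheme $0$ in \cite[Sec.~4]{WMC}, nor the
round-off errors, which are measured experimentally in \cite[Sec.~7]{WMC}.

\end{document}
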